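# Shallow Neural Networks with Learnable Channel Attention Interpolate Noisy Data at the Oracle Risk, without Tuning or Early Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric regression on the unit sphere in $\mathbb R^d$, $d\ge3$, by a finite-width two-layer neural network (NN) with channel attention. Yang showed that this network learns a polynomial of degree $\ell_0$ at the rate $d^{\ell_0}/n$ when its redundant channels are pruned and training is stopped early. We show that neither step is needed. We keep polynomially many redundant channels and train the attention and output weights together by vanilla gradient descent (GD), from a small initialization, until the noisy data are interpolated.

Our main result determines the risk of this interpolant to first order. GD performs hard thresholding of the harmonic degrees, at a threshold that scales itself to the unknown noise variance $\sigma_0^2$. For one universal exponent in the initialization scale, $(1+\sqrt2)/2$, the risk is at most $1+\delta$ times the oracle risk $\sum_\ell\min\{\|f^*_\ell\|^2,\sigma_0^2N_\ell/n\}$, up to lower-order terms. Here $\delta>0$ is arbitrary, $f^*_\ell$ is the degree-$\ell$ part of the target, and $N_\ell$ is the number of harmonics of that degree.

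The result covers every target whose oracle risk is small enough, in fixed or growing dimension. One algorithm therefore attains the exact minimax constant, up to $1+\delta$, for polynomials of unknown degree. It also attains the minimax rate, with no logarithmic factor, on all Sobolev balls of smoothness above $1/2$. To our knowledge, this is the first proof that a network trained to interpolation by GD is adaptively minimax optimal.

## 1. Introduction

Over-parameterized networks are often trained until they fit their noisy training data, and they often generalize well. The theory of sharp regression rates for networks mostly describes a different procedure. It reduces training to kernel regression and stops GD at a time computed from the kernel and the noise level [4].

Low-degree spherical polynomials are a standard test of what feature learning adds to this picture. Yang [1] introduced a two-layer NN whose activation function has one trainable attention weight for each harmonic degree up to $L$, and obtained the rate $d^{\ell_0}/n$ for targets of degree $\ell_0$. The algorithm takes one gradient step on each layer, thresholds the attention weights, resets them, and runs early-stopped kernel regression. It requires a lower bound on every coefficient of the target and a threshold chosen from that bound. It also requires $n\gtrsim d^L\log d$ samples, so redundant channels are expensive. Later work uses a projection together with a separate degree selection algorithm [2], or a stopping time given by a critical radius [3]. In each case a procedure outside GD controls the complexity of the estimator.

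Without such a procedure, the known results in fixed dimension are mostly negative [5, 6, 7]. Haas et al. [8] obtain nearly optimal interpolation by adding a spike to the kernel, but the height of the spike is a ridge parameter and must be matched to the smoothness of the target. This leaves a basic question. *Can feature learning alone choose the complexity of the model, so that GD run to zero training loss is statistically optimal?*

Theorem 4.1 answers this question affirmatively for the network of [1], including the leading constant. The algorithm uses no knowledge of the degree, the smoothness, the norm of the target or the noise level.

**Feature Learning Capability of the Network.** From a small initialization, each attention weight grows exponentially, at a rate given by the correlation of its channel with the residual. All channel kernels have the same trace. Channels that see only noise therefore grow at a common rate, while informative channels grow faster. The channels of very high degree start with most of the attention. At a predictable moment they become large and absorb the residual, at no cost in $L^2$, and all learning stops. They act as a clock whose speed is proportional to the noise level. A degree is learned when its channel outruns this clock. Thus the channels discarded in [1] supply both the selection rule and the stopping rule.

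Section 2 gives the setup and Section 3 the algorithm. Section 4 states the main result, and Section 5 the key technical results. The appendices contain complete proofs.

**Notations.** $\|\cdot\|$ is the Euclidean norm of a vector, the operator norm of a matrix, or the $L^2(P)$-norm of a function, where $P$ is the uniform distribution on $\mathbb S^{d-1}$. $\|\cdot\|_F$ is the Frobenius norm, $Y^+$ is the pseudo-inverse of $Y$, and $x_\pm=\max\{\pm x,0\}$. Limits are taken as $n\to\infty$. The dimension, target, noise level and network may all depend on $n$, so our statements are uniform in these quantities. "W.h.p." means with probability tending to one.

## 2. Problem Setup

### 2.1 Two-Layer Neural Network with Channel Attention

We observe $y_i=f^*(x_i)+w_i$ for $i=1,\dots,n$, where the $x_i$ are i.i.d. from $P$ and $f^*\in L^2(P)$. The $w_i$ are i.i.d., independent of the inputs, with mean zero and variance $\sigma_0^2$. The sub-Gaussian norm of $w_i/\sigma_0$ is bounded by a constant.

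Let $Y_\ell(x)\in\mathbb R^{N_\ell}$ list an orthonormal basis of the spherical harmonics of degree $\ell$, and let $m_\ell=N_0+\dots+N_\ell$. Let $P_\ell$ be the Gegenbauer polynomial with $P_\ell(1)=1$, so that $\langle Y_\ell(x),Y_\ell(x')\rangle=N_\ell P_\ell(\langle x,x'\rangle)$. The network is
$$f(\tau,a,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma_\tau(\langle x,q_r\rangle),\qquad \sigma_\tau=\sum_{\ell=0}^L\tau_\ell\sqrt{N_\ell}\,P_\ell. \tag{2.1}$$
The $q_r$ are drawn i.i.d. from $P$ and then fixed. This is the network of [1], with the activation function written in an orthonormal basis. We let $M=m_L$ be the total number of harmonics in the activation function.

### 2.2 The Oracle Risk for Nonparametric Regression

Write $f^*=\sum_\ell f^*_\ell$ with $f_\ell^*=\langle\beta_\ell,Y_\ell\rangle$, and define
$$S_\ell=\|\beta_\ell\|^2,\qquad v_\ell=\frac{\sigma_0^2N_\ell}{n},\qquad \mathcal R=\mathcal R(f^*)=\sum_{\ell\ge0}\min\{S_\ell,v_\ell\}.$$
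Ignoring degree $\ell$ costs $S_\ell$, and estimating it costs $v_\ell$. So $\mathcal R$ is the risk of an oracle that makes the better choice at every degree. It is the block version of the ideal risk of Donoho and Johnstone [9].

**Minimax Lower Risk Bound.** The following bounds use standard arguments, given in Appendix E.

**Proposition 2.1.** Let the noise be Gaussian.

(a) The minimax risk over $\{f:\|f_\ell\|^2\le S_\ell\text{ for all }\ell\}$ is at least
$$\sum_\ell\frac{S_\ell v_\ell}{S_\ell+\pi^2v_\ell}\ \ge\ \frac{\mathcal R}{1+\pi^2}.$$
In particular, with $r_0=m_{\ell_0}$, the minimax risk over polynomials of degree at most $\ell_0$ and norm at most one is at least $\sigma_0^2r_0/(n+\pi^2\sigma_0^2r_0)$.

(b) Suppose an estimator is linear in $y$ and has expected risk at most $1/4$ on each basis harmonic of degree $\ell$. Then its expected risk on every target is at least $v_\ell/4$.

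## 3. Training the Two-Layer Neural Network by Gradient Descent

Training minimizes $\mathcal L(\tau,a)=\frac1{2n}\sum_i(f(\tau,a,x_i)-y_i)^2$ in a single stage.

> **Algorithm 1.** Fix $\gamma>0$.
> 1. Set $a=0$ and $\tau_\ell=\alpha_\ell:=M^{-\gamma}\sqrt{N_\ell/M}$ for $0\le\ell\le L$.
> 2. Repeat $(\tau,a)\leftarrow(\tau,a)-\eta\nabla\mathcal L(\tau,a)$.

Let $f_j$ be the network after $j$ steps, and let $f_\infty$ be the limit.

The initial activation function is the reproducing kernel $\sum_{\ell\le L}N_\ell P_\ell$, scaled to have norm $M^{-\gamma}$. In the coordinates of [1], the attention weights start proportional to $N_\ell$ and have learning rates proportional to $N_\ell$. These are the proportions used in the first stage of [1]. Algorithm 1 scales down the initialization and the step size of that stage and never leaves it.

## 4. Main Result

We assume that the problem has polynomial scale and that the network is large enough:
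$$n^{-1}\le\sigma_0\le n,\qquad\|f^*\|\le n,\qquad M\ge n^{C_0},\qquad m\ge M^{4\gamma+7},\qquad 0<\eta\le M^{-2\gamma-2}. \tag{4.1}$$
We also assume that the oracle risk is small, in the sense that some sequence $D=D_n$ satisfies
$$D\to\infty,\qquad \mathcal R\le\frac{\sigma_0^2D}{n},\qquad kD\log^5M=o(n),\quad\text{where }k=\min\{\ell:m_\ell>D\}. \tag{4.2}$$
The algorithm does not know $D$. We always have $k\le\sqrt D$. So when $M$ is polynomial in $n$, the condition $\mathcal R\le\sigma_0^2n^{-1/3-c}$, for some $c>0$, is sufficient in every dimension.

**Theorem 4.1.** Fix $\gamma,\delta>0$, and put
$$\vartheta=\Big(1+\frac1{2\gamma}\Big)^2-1,\qquad T_0=\frac{\gamma\sqrt n\log M}{\eta\sigma_0}.$$
There is $C_0=C_0(\gamma,\delta)$ such that, under (4.1) and (4.2), the following statements hold w.h.p.

(i) *Interpolation.* The parameters converge. For $j\ge2T_0$, the training loss is at most $C\sigma_0^2\exp\big(-c\eta\sigma_0(j-2T_0)/\sqrt n\big)$, where $C,c>0$ are constants. In particular, $f_\infty(x_i)=y_i$ for all $i$.

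(ii) *Exact risk.* Uniformly over $T_0\le j\le\infty$,
$$\|f_j-f^*\|^2=\sum_{\ell\ge0}\big[(1-c_\ell)^2S_\ell+c_\ell^2v_\ell\big]+o\Big(\frac{\sigma_0^2D}n\Big), \tag{4.3}$$
where the numbers $c_\ell=c_\ell(j)\in[0,1]$ satisfy
$$c_\ell=1\ \text{ if }S_\ell\ge(1+\delta)\vartheta v_\ell,\qquad c_\ell=0\ \text{ if }S_\ell\le\vartheta v_\ell/(1+\delta).$$

(iii) *Oracle inequality.* The sum in (4.3) is at most $(1+\delta)\max\{\vartheta,1/\vartheta\}\mathcal R$. For $\gamma=\gamma^*:=(1+\sqrt2)/2$ we have $\vartheta=1$, and hence
$$\|f_\infty-f^*\|^2\le(1+\delta)\sum_{\ell\ge0}\min\Big\{\|f^*_\ell\|^2,\frac{\sigma_0^2N_\ell}n\Big\}+o\Big(\frac{\sigma_0^2D}n\Big). \tag{4.4}$$

If $n\mathcal R/\sigma_0^2\to\infty$, one can take $D=n\mathcal R/\sigma_0^2$, and the remainder is $o(\mathcal R)$. Every $\gamma>0$ then gives the oracle rate, but only $\gamma^*$ gives leading constant one as $\delta\to0$. To see this, apply (4.3) to linear targets with $d\to\infty$ and with $S_1/v_1$ just above or just below $\vartheta$.

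**Corollary 4.2.** Let $\sigma_0$ be fixed, $d\le n$ and $\gamma=\gamma^*$. Let $L$ be the smallest degree with $m_L\ge n^{C_0}$, and assume (4.1). Then the interpolant $f_\infty$ has the following properties.

(a) *Polynomials.* Suppose $f^*$ has degree at most $\ell_0$, with $r_0=m_{\ell_0}\to\infty$ and $(\ell_0+1)r_0\log^5n=o(n)$. Then w.h.p.
$$\|f_\infty-f^*\|^2\le(1+\delta+o(1))\,\frac{\sigma_0^2r_0}n.$$
If also $S_{\ell_0}\ge(1+\delta)v_{\ell_0}$, then w.h.p. $\ell_0$ is the largest degree with $N_\ell\le n$ and final attention weight $\tau_\ell\ge1/n$. If $r_0$ is bounded instead, the risk is $O_P(1/n)$.

(b) *Sobolev balls.* Fix $d$ and $s>1/2$. If $\sum_\ell(1+\ell)^{2s}S_\ell=O(1)$, then w.h.p. the risk is $O(n^{-2s/(2s+d-1)})$.

(c) *Kernel balls.* Let $\mathcal F$ be the unit ball of the reproducing kernel Hilbert space of any dot-product kernel with $K(x,x)\le1$. Suppose $n\sup_{\mathcal F}\mathcal R\to\infty$. For $f^*\in\mathcal F$, the risk is w.h.p. at most $(1+\pi^2)(1+\delta+o(1))$ times the minimax risk over $\mathcal F$.

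By Proposition 2.1(a), the constant in part (a) is optimal up to $1+\delta$. The rate in part (b) is the classical minimax rate.

Training the attention is necessary for this adaptivity. With frozen attention, GD from $a=0$ is linear in $y$ after any prescribed number of steps. By Proposition 2.1(b), if it can learn a fixed degree $\ell>\ell_0$, then it loses a factor of order $d^{\ell-\ell_0}$ on degree $\ell_0$.

**Table 1.** Comparison with the closest results.

| Work | Estimator | Interpolates | Complexity is set by | Risk |
|---|---|---|---|---|
| [1] | finite NN, two stages | no | threshold and stopping time | $O(d^{\ell_0}/n)$, for $n\gtrsim M\log M$ |
| [2] | finite NN, projected GD | no | degree selection algorithm | nearly minimax for polynomials |
| [8] | kernel or infinite-width NN | yes | tuned spike height | minimax up to $\log^2n$ |
| [10] | singular-kernel local polynomials | yes | explicit aggregation | minimax rate on Hölder balls |
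| [11] | sparse linear model, GD | yes | scaling that depends on $\sigma_0$ | minimax up to logarithms |
| Theorem 4.1 | finite NN, vanilla GD | yes | GD itself | $1+\delta$ times the oracle risk |

The result has a computational price. The width and the number of steps can be taken polynomial in $n$ and $d$, but the exponents are large and we have not optimized them. The number of harmonics $M$ may lie anywhere in the wide range allowed by (4.1) and (4.2).

## 5. Roadmap of Proofs

### 5.1 Decomposition of the Channels

Fix $\varepsilon>0$ small in terms of $\gamma$ and $\delta$, and then take $C_0$ large in terms of $\varepsilon$. Constants $C,c$ depend only on $\gamma$. Constants $C_\varepsilon,c_\varepsilon$ may also depend on $\varepsilon$ and on the sub-Gaussian norm. Put
$$\Lambda=\log M,\qquad\kappa=1+\frac1{2\gamma},\qquad\mu=\sqrt{D/n},\qquad\zeta=\max\{D^{-1/4},(kD\Lambda^5/n)^{1/4}\}.$$
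Then $\zeta\to0$ and
$$\mu\sqrt k\,\Lambda^{5/2}\le\zeta^2. \tag{5.1}$$

We split the channels into a signal set, a high-degree set and the rest:
$$A=\{\ell<k\}\cup\{\ell:S_\ell>\varepsilon^2v_\ell\},\qquad H=\{\ell\le L:N_\ell\ge M^{1/5}\},\qquad B=\{0,\dots,L\}\setminus(A\cup H).$$
For $\ell\ge k$ we have $N_\ell\ge m_k/(k+1)\ge D/(2k)$. With $h=\sum_{\ell\notin A}f^*_\ell$, condition (4.2) gives
$$D_A:=\sum_{\ell\in A}N_\ell\le C_\varepsilon D,\qquad|A|\le C_\varepsilon k,\qquad\|h\|\le\sigma_0\mu. \tag{5.2}$$
In particular, $A$ lies in $\{0,\dots,L\}$ and is disjoint from $H$. Also $\sum_{\ell\in A\cup B}N_\ell\le M^{2/5}$.

Call $\ell\in A$ *major* if $N_\ell\ge\zeta D/k$, and *minor* otherwise. The minor channels have total dimension at most $C_\varepsilon\zeta D$.

Let $Z\in\mathbb R^{M\times m}$ have columns $m^{-1/2}(Y_\ell(q_r))_{\ell\le L}$. Put $G=ZZ^\top$ and $(b_\ell)_{\ell\le L}=Za$. Then
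$$f=\sum_{\ell\le L}\langle\theta_\ell,Y_\ell\rangle,\qquad\theta_\ell=\tau_\ell b_\ell/\sqrt{N_\ell}.$$
Let $\Phi_\ell$ be the matrix with unit rows $Y_\ell(x_i)^\top/\sqrt{N_\ell}$, and let $K_\ell=\Phi_\ell\Phi_\ell^\top$. Let $Y_A\in\mathbb R^{n\times D_A}$ be the design matrix of the harmonics with degrees in $A$, and let $\hat\Sigma=Y_A^\top Y_A/n$. Least squares on $A$ defines
$$\hat\theta=Y_A^+y,\qquad y-Y_A\hat\theta=\rho\nu,\qquad\rho>0,\quad\|\nu\|=1.$$
Finally, put $\omega_\ell=\rho\sqrt{N_\ell}/n$ and $\omega=\rho\sqrt D/n$. These are empirical versions of $\sqrt{v_\ell}$ and $\sigma_0\sqrt{D/n}$.

### 5.2 Detailed Roadmap and Key Results

First, we isolate all the randomness in one event.

**Lemma 5.1.** The following hold w.h.p.

- (E1) $\|y\|\le n^2$ and $\|G-I\|\le M^{-2\gamma-2}$. For all $\ell\in H$, $\|K_\ell-I\|\le n^2M^{-1/20}$.
- (E2) $\|\hat\Sigma-I\|\le C_\varepsilon\mu\sqrt\Lambda$ and $\rho=(1+o(1))\sigma_0\sqrt n$.
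- (E3) For all $\ell\in B$, $\|\Phi_\ell^\top\nu\|\le1+2\varepsilon$ and $\|\Phi_\ell^\top Y_A\|\le C_\varepsilon\sqrt{nk\Lambda}$.
- (E4) Uniformly over major $\ell$, $\|\hat\theta_\ell-\beta_\ell\|^2=(1+o(1))v_\ell$ and $|\langle\hat\theta_\ell-\beta_\ell,\beta_\ell\rangle|\le o(1)\sqrt{S_\ell v_\ell}$. Also $\sum_{\ell\text{ minor}}\|\hat\theta_\ell-\beta_\ell\|^2=o(\omega^2)$.

Second, we control the whole trajectory on this event.

**Theorem 5.2.** Under (E1)–(E3), Theorem 4.1(i) holds. For all $T_0\le j\le\infty$,
$$\sum_{\ell\in B}\tau_\ell^2\le M^{-1/5},\qquad\sum_{\ell\in B\cup H}\|\theta_\ell\|^2=o(\omega^2),\qquad\sum_{\ell\text{ minor}}\|\theta_\ell-\hat\theta_\ell\|^2=o(\omega^2).$$

Third, we identify the estimator that GD computes.

**Theorem 5.3.** Under (E1)–(E3) there is $C_1=C_1(\gamma)$ with the following property. Uniformly over major $\ell$ and $T_0\le j\le\infty$,
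$$\theta_\ell=c_\ell\hat\theta_\ell+o(\omega_\ell)\quad\text{for some }c_\ell\in[0,1].$$
We can take $c_\ell=0$ if $\|\hat\theta_\ell\|\le(\kappa-C_1\varepsilon)\omega_\ell$, and $c_\ell=1$ if $\|\hat\theta_\ell\|\ge(\kappa+C_1\varepsilon)\omega_\ell$.

For $\gamma=\gamma^*$ we have $\kappa^2=2$. A degree is then kept when it lowers the residual sum of squares by more than about $2\sigma_0^2N_\ell$. This is Mallows' $C_p$ rule [12].

### 5.3 Novel Proof Strategies

Several ingredients are known:

- Conserved balance and incremental learning from a small initialization are standard for two-layer linear models [13].
- With early stopping, related dynamics give sparse, group-sparse and eigenvalue-adaptive estimators [14, 15, 16].
- Learning the signal first and then fitting the noise in nearly orthogonal directions is the scheme of Zhou and Ge [11].
- High-frequency components of an activation function act as a ridge, as shown in [8].
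- Scaling a threshold by the norm of the residual is the idea behind the square-root lasso [17].

The new step is that the noise-fitting channels follow the same multiplicative dynamics as the signal channels. In the time scale of Appendix C, they become large at time about $\gamma\Lambda/\rho$. Channel $\ell$ becomes large at time about $(\gamma+\frac12)\Lambda\omega_\ell/(\rho\|\hat\theta_\ell\|)$. Comparing the two times cancels $\Lambda$, and leaves a threshold that is a fixed multiple of the standard error $\omega_\ell$.

To obtain the exact constant we need two further arguments. A Lyapunov estimate shows that interpolation does not disturb a channel that has been learned. An invariant-region argument handles the channels that are still growing when interpolation occurs.

## 6. Conclusion

Vanilla GD on a two-layer NN with many attention channels interpolates noisy data and performs sharp model selection while doing so. Its risk matches that of an oracle that knows the energy of the target at every degree. The analysis uses uniform inputs, fixed first-layer directions and condition (4.2). Removing these restrictions, and finding the smallest sufficient network size, remain open.

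## Appendix A. Mathematical Tools

**Matrix Bernstein inequality** [18, Theorem 6.1.1]. Let $X_i$ be independent centered $d_1\times d_2$ matrices with $\|X_i\|\le R$. Suppose $\|\sum\mathbb EX_iX_i^\top\|$ and $\|\sum\mathbb EX_i^\top X_i\|$ are at most $V$. Then $\|\sum X_i\|\le\sqrt{2Vx}+2Rx/3$ with probability at least $1-(d_1+d_2)e^{-x}$.

**Hanson–Wright inequality** [19]. For a fixed matrix $F$,
$$\Pr\big[|w^\top Fw-\sigma_0^2\operatorname{tr}F|>\sigma_0^2x\big]\le2\exp\big(-c'\min\{x^2/\|F\|_F^2,\ x/\|F\|\}\big),$$
where $c'>0$ depends only on the sub-Gaussian norm of $w_i/\sigma_0$.

**Rademacher sums** [20]. For fixed vectors $u_i$ in a Hilbert space and independent random signs,
$$\Pr\Big[\Big\|\sum\pm u_i\Big\|\ge x\Big]\le2\exp\Big(-\frac{x^2}{2\sum\|u_i\|^2}\Big).$$

**Van Trees inequality** [21]. Let a scalar parameter in a regular model have Fisher information $I$. Give it the prior density $b^{-1}\cos^2(\pi x/2b)$ on $[-b,b]$. Then the Bayes mean squared error is at least $(I+\pi^2/b^2)^{-1}$.

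## Appendix B. Technical Background about Harmonic Analysis on Spheres

For $d\ge3$ the integers $N_\ell$ are strictly increasing, with $N_\ell\ge2\ell+1$. Hence $(\ell+1)^2\le m_\ell\le N_\ell^2$. For $d\ge4$ we have $N_\ell\ge(\ell+1)^2$. We also use $m_{\ell+1}\le(d+1)m_\ell$, and $\mathbb EP_\ell(\langle x_1,x_2\rangle)^2=1/N_\ell$.

**Lemma B.1.** For $u\ge3$, $\ \mathbb E\sup_{\ell:N_\ell\ge u}\|K_\ell-I\|^2\le3n^2u^{-1/2}$.

*Proof.* The diagonal entries of $K_\ell$ equal one. By passing to the Frobenius norm, it suffices to show $\mathbb E\sup_{N_\ell\ge u}P_\ell(\langle x_1,x_2\rangle)^2\le3u^{-1/2}$.

For $d\ge4$, the left side is at most $\sum_{\ell\ge0}\min\{u^{-1},(\ell+1)^{-2}\}\le3u^{-1/2}$.

For $d=3$, use $P_\ell(\cos\phi)^2\le2/(\pi\ell\sin\phi)$ [22, Theorem 7.3.3] and $\mathbb E[1/\sin\phi]=\pi/2$. These give the bound $2/(u-1)\le3/u$. ∎

## Appendix C. Detailed Proofs

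### C.1 Proof of Theorem 4.1

We work on the event of Lemma 5.1. Part (i) is contained in Theorem 5.2. For part (ii), we split $\|f_j-f^*\|^2$ by degree, and recall that $\omega^2=(1+o(1))\sigma_0^2D/n$.

For $\ell\notin A$, set $c_\ell=0$. This is allowed because $\varepsilon^2\le\vartheta$. By Theorem 5.2 and (5.2), these degrees contribute $\|h\|^2+o(\omega^2)$.

For minor $\ell$, set $c_\ell=1$ if $S_\ell>\vartheta v_\ell$, and $c_\ell=0$ otherwise. These degrees contribute $o(\omega^2)$ to the risk, by Theorem 5.2 and (E4). They contribute at most $C\sum_{\text{minor}}v_\ell=o(\omega^2)$ to the sum in (4.3).

For major $\ell$, (E2) and (E4) give
$$\|\hat\theta_\ell\|^2/\omega_\ell^2=(1+o(1))(1+S_\ell/v_\ell).$$
Since $\kappa^2=1+\vartheta$ and $\varepsilon$ is small, the numbers $c_\ell$ of Theorem 5.3 have the required values. In particular, $(1-c_\ell)^2S_\ell=O(v_\ell)$. Theorem 5.3 and (E4) now give
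$$\|\theta_\ell-\beta_\ell\|^2=(1-c_\ell)^2S_\ell+c_\ell^2v_\ell+o(v_\ell).$$
Summing and using (5.2) proves (4.3).

For part (iii), consider one summand.

- If $S_\ell\ge(1+\delta)\vartheta v_\ell$, it equals $v_\ell\le\max\{1,1/\vartheta\}\min\{S_\ell,v_\ell\}$.
- If $S_\ell\le\vartheta v_\ell/(1+\delta)$, it equals $S_\ell\le\max\{1,\vartheta\}\min\{S_\ell,v_\ell\}$.
- Otherwise it is at most $\max\{S_\ell,v_\ell\}\le(1+\delta)\max\{\vartheta,1/\vartheta\}\min\{S_\ell,v_\ell\}$. ∎

### C.2 Proof of Lemma 5.1

*Proof of (E1).* Apply Markov's inequality to $\mathbb E\|y\|^2\le2n^3$, to $\mathbb E\|G-I\|_F^2\le M^2/m$, and to Lemma B.1.

*Proof of (E2).* Every row of $Y_A$ has squared norm $D_A$. Matrix Bernstein therefore gives the bound on $\hat\Sigma$.

Write $\mathbf h=(h(x_i))_i$. Then
$$\hat\theta-\beta_A=Y_A^+(w+\mathbf h),\qquad\rho\nu=w+\mathbf h-Y_A(\hat\theta-\beta_A). \tag{C.1}$$
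The function $h$ is orthogonal to the harmonics in $A$, so $\mathbb E\|Y_A^\top\mathbf h\|^2=nD_A\|h\|^2$. Hence $\|Y_A^+\mathbf h\|=O_P(\sigma_0\mu^2)$.

Given the inputs, $Y_A^+w$ has covariance $\sigma_0^2\hat\Sigma^{-1}/n$. Thus $\|\hat\theta-\beta_A\|=O_P(\sigma_0\mu)$. Since $\|\mathbf h\|=O_P(\sigma_0\sqrt D)$, (C.1) gives the estimate of $\rho$.

*Proof of (E4).* By (5.1), $\sigma_0\mu^2=o(\sqrt{v_\ell})$ uniformly over major $\ell$. So only $(Y_A^+w)_\ell$ matters.

A major channel has $N_\ell\ge D^{1/4}$. We apply Hanson–Wright and the sub-Gaussian tail bound. Outside an event of probability $4\exp(-c_\varepsilon D^{1/8})$, the squared norm of $(Y_A^+w)_\ell$ is within $D^{-1/16}v_\ell$ of its conditional mean $(1+o(1))v_\ell$, and its component along $\beta_\ell$ is at most $D^{-1/16}\sqrt{v_\ell}$ in absolute value. There are at most $C_\varepsilon\sqrt D$ major channels, so a union bound applies.

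The claim for minor channels follows from Markov's inequality and their total dimension.

*Proof of (E3).* By Lemma B.1, w.h.p. $\|\Phi_\ell\|\le1+o(1)$ for all $\ell$ with $N_\ell\ge n^8$. This proves (E3) for those channels. At most $n^8$ channels of $B$ remain.

For these channels, $\Phi_\ell^\top Y_A$ is a sum of $n$ independent centered matrices of norm $\sqrt{D_A}$. Its variance parameter is $n\max\{1,D_A/N_\ell\}\le C_\varepsilon nk$. Matrix Bernstein and a union bound give the second bound in (E3).

The same inequality, applied to $\Phi_\ell^\top\Phi_\ell$, gives $\|K_\ell\|\le C(n/N_\ell+\log n)$ for all these channels. We have $\operatorname{tr}K_\ell=n$ and $\|K_\ell\|_F^2\le n\|K_\ell\|$. So Hanson–Wright gives, conditionally on the inputs,
$$\Pr\big[\|\Phi_\ell^\top w\|>(1+\varepsilon/2)\sigma_0\sqrt n\big]\le2\exp(-c_\varepsilon\min\{N_\ell,n/\log n\}).$$
The $N_\ell$ are distinct integers, each at least $\sqrt D/2$. These probabilities therefore sum to $o(1)$.

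Next, $\|\mathbb E\Phi_\ell^\top\mathbf h\|=n\sqrt{S_\ell/N_\ell}\le\varepsilon\sigma_0\sqrt n$. Symmetrization and the bound for Rademacher sums give
$$\mathbb E\max_\ell\|\Phi_\ell^\top\mathbf h-\mathbb E\Phi_\ell^\top\mathbf h\|\le C\sqrt{\log n}\ \mathbb E\|\mathbf h\|=o(\sigma_0\sqrt n).$$
Finally, $\max_\ell\|\Phi_\ell^\top Y_A(\hat\theta-\beta_A)\|=O_P(\sigma_0\mu\sqrt{nk\Lambda})=o_P(\sigma_0\sqrt n)$. Inserting these estimates in (C.1) proves the first bound in (E3). ∎

### C.3 Basic Definitions for the Dynamics

The rest of Appendix C and all of Appendix D are deterministic, under (E1)–(E3).

Place step $j$ at time $t=j\eta/n$, and interpolate $\psi=(\tau,b)$ linearly between steps. Derivatives are taken almost everywhere. Define
$$r=y-(f(x_i))_i,\qquad\varphi(t)=\int_0^t\langle r,\nu\rangle,\qquad r^\perp=r-\dot\varphi\,\nu,\qquad z=Y_A^+r,\qquad\Delta=\hat\theta-\theta_A.$$
Let $\Pi$ project onto the orthogonal complement of $\nu$ and the columns of $Y_A$. Then $r=\dot\varphi\,\nu+Y_Az+\Pi r$.

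Let $V$ be the matrix with columns $V_\ell=\Phi_\ell b_\ell$, $\ell\in H$. Let $\lambda=\|\tau_H\|$ be the total attention on the high-degree channels. Their output on the data is $V\tau_H$.

Let $T^\dagger$ be the first time at which one of the following bounds becomes an equality:
$$\|\psi\|^2\le n^3,\qquad\sum_{\ell\in B}\tau_\ell^2\le M^{-1/10},\qquad\int_0^t\|r\|\le2\gamma\Lambda,\qquad\int_0^t\|r^\perp\|\le\zeta. \tag{C.2}$$
Lemmas C.1–C.4 concern times $t\le T^\dagger$, and all their suprema and integrals are restricted to such times. We show afterwards that $T^\dagger=\infty$.

We write $o_*$ for any scalar, vector or matrix of Frobenius norm at most $n^CM^{-\varepsilon}$. Since $C_0$ is large, every such term is below $n^{-100}$, and every term $C\log n$ is below $\varepsilon\Lambda$. Note also that $\Lambda\le n$ and $n^{-1}\le\rho\le n^2$.

### C.4 Proof of Theorem 5.2

**Lemma C.1 (GD as a perturbed flow).** Let $g_\ell=\Phi_\ell^\top r$. For every $\ell\le L$ we have $\tau_\ell>0$ and
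$$\alpha_\ell^2/2\le\tau_\ell^2-\|b_\ell\|^2\le2\alpha_\ell^2, \tag{C.3}$$
$$\dot b_\ell=\tau_\ell(g_\ell+o_*\|r\|),\qquad\dot\tau_\ell=\langle b_\ell,g_\ell\rangle+\tau_\ell\,o_*\|r\|. \tag{C.4}$$
Moreover,
$$r=\rho\nu+Y_A\Delta-V\tau_H+o_*,\qquad\|V\|_F\le1.01\lambda,\qquad\dot V=r\tau_H^\top+o_*\|r\|, \tag{C.5}$$
$$\dot r=-Y_A\dot\theta_A-\lambda^2r-VV^\top r+o_*\|r\|,\qquad\tfrac d{dt}\|r\|\le-(\lambda^2-o_*)\|r\|. \tag{C.6}$$

*Proof.* Let $J(\psi)$ be the Jacobian of the output vector $\sum_\ell\tau_\ell\Phi_\ell b_\ell$. It is linear in $\psi$, and $\|J(\psi)\|\le\sqrt n\|\psi\|$. During step $j$ we have $\dot\psi=\operatorname{diag}(I,G)J(\psi_j)^\top r_j$.

By (C.2), within one step $J$ changes by at most $n^C\eta$, and $r$ changes by at most $n^C\eta\|r_j\|$. So (E1) and (4.1) give
$$\|\dot\psi-J(\psi)^\top r\|\le n^CM^{-2\gamma-2}\|r\|.$$
The field $J^\top r$ has components $\langle b_\ell,g_\ell\rangle$ and $\tau_\ell g_\ell$, and it conserves $\tau_\ell^2-\|b_\ell\|^2$. By (C.2), the total drift of this quantity is at most $n^CM^{-2\gamma-2}\le\alpha_\ell^2/2$. This proves (C.3), and continuity gives $\tau_\ell>0$. Dividing the error by $\tau_\ell\ge M^{-\gamma-1/2}/2$ gives (C.4).

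It follows that
$$\tfrac d{dt}(\tau_\ell b_\ell)=(\tau_\ell^2I+b_\ell b_\ell^\top)(g_\ell+o_*\|r\|). \tag{C.7}$$
By (C.2), the channels in $B$ contribute $o_*$ to the output and $o_*\|r\|$ to its derivative. For $\ell\in H$, we may replace $K_\ell$ by $I$, by (E1). This gives (C.5) and the equation in (C.6). The inequality in (C.6) follows because (C.7) gives $\langle r,Y_A\dot\theta_A\rangle\ge-o_*\|r\|^2$. ∎

In particular, $\|r\|$ is nonincreasing up to an additive $o_*$, so $\|r\|\le2n^2$.

The next lemma shows that the high-degree channels become large at the time
$$t_1=(\gamma\Lambda+\tfrac12\log\rho)/\rho.$$

**Lemma C.2 (The high-degree channels).** There is a fixed unit vector $\mathbf n$ such that $\tau_H=\lambda(\mathbf n+o(1))$. With absolute constants, including $c_0>0$,
$$\lambda\asymp\sqrt\rho\,e^{-\rho(t_1-t)_+},\qquad\int_0^t\|r\|\le\rho t_1+C,\qquad\|r\|\le C\rho\,e^{-c_0\rho(t-t_1)_+}\ \text{ for }t\ge1/\rho.$$

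*Proof.* Define $\Gamma(s,u)=(\langle u,\nu\rangle,s\nu)$ on $\mathbb R\times\mathbb R^n$. Then $\|e^{x\Gamma}\|=e^{|x|}$. For $\ell\in H$, (C.4) and (E1) show that $X_\ell=(\tau_\ell,V_\ell)$ satisfies
$$\|\dot X_\ell-\dot\varphi\,\Gamma X_\ell\|\le(\|r^\perp\|+o_*\|r\|)\|X_\ell\|.$$
The coefficient on the right has integral at most $2\zeta$.

Consider any initial interval on which $\int(\dot\varphi)_-\le100$. On it, the unperturbed propagator from time $s$ to time $t$ has norm at most $Ce^{\varphi(t)-\varphi(s)}$. Duhamel's formula and Gronwall's inequality then give
$$X_\ell=\alpha_\ell\big[(\cosh\varphi,\ \nu\sinh\varphi)+O(\zeta e^\varphi)\big]. \tag{C.8}$$
Since $\sum_{\ell\in H}\alpha_\ell^2=(1+o(1))M^{-2\gamma}$, (C.5) gives
$$\lambda=(1+o(1))M^{-\gamma}\cosh\varphi,\qquad\dot\varphi=\rho-(\tfrac14+o(1))M^{-2\gamma}e^{2\varphi}+o_*. \tag{C.9}$$

Let $t'$ be the first time at which $\dot\varphi=\rho/2$. Before $t'$ we have $\dot\varphi\ge\rho/2$, so (C.8) and (C.9) hold. They give $M^{-2\gamma}e^{2\varphi}\le3\rho$, and hence $\int M^{-2\gamma}e^{2\varphi}\le3$. Therefore $\varphi=\rho t+O(1)$ and $\rho t\le\rho t_1+O(1)$ on this interval.

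Because $\|r\|$ is almost nonincreasing, for $1/\rho\le t\le t'$ we have
$$\|r(t)\|\le\rho\int_{t-1/\rho}^t\|r\|+o_*\le\max_{[t-1/\rho,\,t]}\dot\varphi+\zeta\rho+o_*\le2\rho. \tag{C.10}$$
This proves the lemma up to time $t'$.

Suppose $t'\le T^\dagger$. By (C.9), $\rho t'=\rho t_1+O(1)$, and $\dot\varphi\le(1-e^{-2}/2+o(1))\rho$ on $[t'-1/\rho,t']$. So (C.10) gives $\|r(t')\|\le0.95\rho$.

Whenever $\|r\|\le0.96\rho$, the $\nu$-component of (C.5) gives $1.01\lambda^2\ge0.04\rho-o_*$. By (C.6), $\|r\|$ therefore decays at rate at least $0.03\rho$ from $t'$ on, and $\int_{t'}^t\|r\|\le32$. Hence (C.8) remains valid, and $\varphi=\varphi(t')+O(1)$. All the claims follow. ∎

Define
$$t_0=(\gamma-2\varepsilon)\Lambda/\rho,\qquad t_2=t_1+\varepsilon\Lambda/(c_0\rho).$$
Then $\rho(t_2-t_0)\le C\varepsilon\Lambda$, and step $T_0$ occurs after time $t_0$. On $[0,t_0]$ both $\lambda$ and $V$ are $o_*$, so $z=\Delta+o_*$ and $\Pi r=o_*$. After $t_2$ we have $\int\|r\|=o_*$, so the parameters move by $o_*$.

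For $\ell\in A$ we have $g_\ell=(\rho/\omega_\ell)(\hat\Sigma z)_\ell$. By (C.4) and (C.7),
$$\dot b_\ell=\frac\rho{\omega_\ell}\tau_\ell(z_\ell+\mathbf p),\qquad\dot\theta_\ell=\frac n{N_\ell}(\tau_\ell^2I+b_\ell b_\ell^\top)(z_\ell+\mathbf p),\qquad\frac{|\dot\tau_\ell|}{\tau_\ell}\le\frac\rho{\omega_\ell}(\|z_\ell\|+p). \tag{C.11}$$
Here each $\mathbf p$ denotes a vector of norm at most
$$p(t)=\|\hat\Sigma-I\|\,\|z(t)\|+n^CM^{-\varepsilon}.$$
On $[0,t_0]$ we may replace $z_\ell$ by $\Delta_\ell$ in (C.11). By (C.3), the matrix $\tau_\ell^2I+b_\ell b_\ell^\top$ has eigenvalues in $[\tau_\ell^2,2\tau_\ell^2]$.

**Lemma C.3 (Learning the signal).** For $0<t\le t_0$ and $\ell\in A$,
$$\|\Delta_\ell(t)\|\le4\sup_{[t/2,t]}p+\frac{C\Lambda\omega_\ell}{\rho t},\qquad\|\Delta(t)\|\le\frac{C_\varepsilon\Lambda\omega}{\rho t}.$$

*Proof.* We record two facts that hold on $[0,t_0]$. First, whenever $\|\Delta_\ell\|\ge4p$, (C.11) gives
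$$\tfrac d{dt}\|\Delta_\ell\|\le-\frac{n\tau_\ell^2}{2N_\ell}\|\Delta_\ell\|,\qquad\|\dot\Delta_\ell\|\le-5\tfrac d{dt}\|\Delta_\ell\|. \tag{C.12}$$
Second, for a fixed unit vector $u$, put $\Psi_u=\operatorname{arsinh}(\sqrt2\langle b_\ell,u\rangle/\alpha_\ell)$. By (C.2), (C.3) and (C.11),
$$|\Psi_u|\le(\gamma\kappa+\varepsilon)\Lambda,\qquad\dot\Psi_u\ge\frac\rho{\omega_\ell}(\langle\Delta_\ell,u\rangle-p)\quad\text{whenever }\langle\Delta_\ell,u\rangle\ge p. \tag{C.13}$$

Suppose $\|\Delta_\ell(t)\|>4\sup_{[t/2,t]}p$. By (C.12), $\|\Delta_\ell\|$ stays above this level and decreases throughout $[t/2,t]$. Cut the interval each time $\|\Delta_\ell\|$ falls by another factor $0.9$.

Consider a piece that starts at $\Delta_\ell=su$, with $s>0$ and $\|u\|=1$. By (C.12), $\Delta_\ell$ moves by at most $s/2$ on this piece. So $\langle\Delta_\ell,u\rangle-p\ge s/4$, and by (C.13) the piece has length at most $C\Lambda\omega_\ell/(\rho s)$. Summing the geometric series gives $t/2\le C\Lambda\omega_\ell/(\rho\|\Delta_\ell(t)\|)$. This is the first claim.

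Let $F=\sup_{t\le t_0}\rho t\|\Delta(t)\|$. Summing squares over $A$ gives
$$F\le8\sqrt{|A|}\,\|\hat\Sigma-I\|\,F+C_\varepsilon\Lambda\omega.$$
The coefficient of $F$ on the right is $o(1)$, by (5.1), (5.2) and (E2). The second claim follows. ∎

Let $W=Y_A^+V$, with row blocks $W_\ell$ for $\ell\in A$. By (C.5) and (C.6),
$$z_\ell=\Delta_\ell-W_\ell\tau_H+o_*,\qquad\dot W_\ell=z_\ell\tau_H^\top+o_*,\qquad\dot z_\ell=-\dot\theta_\ell-\lambda^2z_\ell-W_\ell V^\top r+o_*. \tag{C.14}$$

**Lemma C.4 (Fitting the noise).** Let $\bar p=\sup_{[t_0,t_2]}p$ and $U_\ell=\|\Delta_\ell(t_0)\|+\Lambda\bar p+o_*$. On $[t_0,t_2]$, for $\ell\in A$,
$$\|\Delta_\ell\|+\sqrt\rho\,\|W_\ell\|_F\le CU_\ell,\qquad\|z_\ell\|\le CU_\ell e^{-c\rho(t-t_1)_+}+2\bar p+o_*.$$
Moreover, $\|z\|\le C_\varepsilon\omega$ and $\Pi r=o_*$ on this interval.

*Proof.* Put $E=(\|z_\ell\|-2\bar p)_+$. When $E>0$, (C.11) gives $\langle z_\ell,\dot\theta_\ell\rangle\ge0$. So (C.14) gives
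$$\dot E\le-\lambda^2E+2\lambda\|r\|\|W_\ell\|_F+o_*,\qquad\tfrac d{dt}\|W_\ell\|_F\le\lambda(E+2\bar p)+o_*. \tag{C.15}$$
By Lemma C.2, there is a number $\lambda_0\asymp\sqrt\rho$ such that $\lambda\ge\lambda_0$ after $t_1$. The function $U=E+\lambda_0\|W_\ell\|_F$ satisfies
$$\dot U\le\Big[\lambda_0\lambda\,\mathbf 1_{\{t<t_1\}}+\frac{2\lambda\|r\|}{\lambda_0}\Big]U+C\rho\bar p+o_*.$$
By Lemma C.2, the bracket has bounded integral. Gronwall's inequality gives $U\le CU_\ell$, and the first claim follows from (C.14).

After $t_1$, (C.15) now reads $\dot E\le-c\rho E+C\rho U_\ell e^{-c_0\rho(t-t_1)}+o_*$. This gives the second claim.

Summing squares over $A$, with suprema over $[t_0,t_2]$, we obtain
$$\sup\|z\|\le C\|\Delta(t_0)\|+C\sqrt{|A|}\,\Lambda\|\hat\Sigma-I\|\sup\|z\|+o_*.$$
The coefficient of $\sup\|z\|$ on the right is $o(1)$. So Lemma C.3 gives $\|z\|\le C_\varepsilon\omega$.

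Finally, $\Pi Y_A=0$. Hence $\|\Pi r\|$ and $\|\Pi V\|_F$ satisfy (C.15) in place of $E$ and $\|W_\ell\|_F$, with $\bar p=0$. Both are $o_*$ at $t_0$, so the same argument gives $\Pi r=o_*$. ∎

We always have $\|z\|\le n^2$. We use this bound for $\rho t\le n^{-4}$, and Lemmas C.3 and C.4 afterwards. This gives
$$\rho\int_0^{t_2}\|z\|\le C_\varepsilon\Lambda^2\omega,\qquad\Lambda\sup_{[1/\rho,t_2]}p+\rho\int_0^{t_2}p\le C_\varepsilon\mu\Lambda^{5/2}\omega\le\frac{C_\varepsilon\zeta^2\omega}{\sqrt k}. \tag{C.16}$$

**Proof of Theorem 5.2.** We strictly improve each bound in (C.2).

Lemma C.2 gives $\int\|r\|\le(\gamma+\varepsilon)\Lambda$. By (C.16) and Lemma C.4, $\int\|r^\perp\|\le C_\varepsilon\mu\Lambda^2+o_*\le\zeta/2$.

For $\ell\in B$, (C.4), (E3) and (C.16) give
$$\log\frac{\tau_\ell}{\alpha_\ell}\le(1+2\varepsilon)\int|\dot\varphi|+C_\varepsilon\sqrt{nk\Lambda}\int\|z\|+o_*\le(1+2\varepsilon)(\gamma+\varepsilon)\Lambda+o(1)\le\Big(\gamma+\frac15\Big)\Lambda.$$
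Since $\sum_{\ell\in B}\alpha_\ell^2\le M^{-2\gamma-3/5}$, we get $\sum_{\ell\in B}\tau_\ell^2\le M^{-1/5}$.

Next, $\lambda^2\le C\rho$, so (C.5) gives $\|Y_A\theta_A\|\le Cn^2$. By (C.3), $\sum_{\ell\in A}\tau_\ell^2\le\sqrt{D_A}\|\theta_A\|+2\le Cn^2$. Thus $\|\psi\|^2\le2\|\tau\|^2\le Cn^2$.

No bound in (C.2) can become an equality, so $T^\dagger=\infty$. Lemma C.2 now gives the decay of the training loss. Since $\|\dot\tau\|+\|\dot a\|\le n^C\|r\|$, the parameters converge.

For the channels outside $A$,
$$\sum_{\ell\in B\cup H}\|\theta_\ell\|^2\le\sum_{\ell\in B\cup H}\tau_\ell^4/N_\ell\le M^{-2/5}+\lambda^4M^{-1/5}=o_*.$$
For $t\ge t_0$ and $\ell\in A$, Lemmas C.3 and C.4 and (C.16) give $\|\Delta_\ell\|\le C\omega_\ell+C_\varepsilon\zeta^2\omega/\sqrt k$. The sum of squares over the minor channels is at most $C_\varepsilon\zeta\omega^2$. ∎

## Appendix D. Proofs for Channel Selection

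**Proof of Theorem 5.3.** It suffices to treat times up to $t_2$. Fix a major channel $\ell$ and drop its index. We rescale as follows:

- multiply time by $\rho$;
- divide $\theta,\hat\theta,\Delta,z,p$ by $\omega_\ell$;
- divide $\tau,b,\alpha$ by $(\omega_\ell\sqrt{N_\ell})^{1/2}$;
- divide $\tau_H,\lambda$ by $\sqrt\rho$, and multiply $W$ by $\sqrt\rho/\omega_\ell$.

All these factors lie between $n^{-C}$ and $n^C$. In the new units $\theta=\tau b$, and the prefactors $\rho/\omega_\ell$ and $n/N_\ell$ in (C.11)–(C.13) equal one. The first two equations of (C.14) are unchanged. Moreover,
$$t_0=(\gamma-2\varepsilon)\Lambda,\qquad t_2-t_0\le C\varepsilon\Lambda,\qquad\log(1/\alpha)=\gamma\kappa\Lambda+O(\log n).$$
A major channel has $\omega_\ell\ge\omega\sqrt{\zeta/k}$, so (C.16) becomes
$$\Lambda\sup_{[1,t_2]}p+\int_0^{t_2}p=o(1). \tag{D.1}$$
Put $x=\|\hat\theta\|$. There are three cases.

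**Case 1: $x\le\kappa-C_1\varepsilon$.** As long as $\tau\le M^{-\varepsilon}$, we have $\theta=o_*$. Then $\|z\|\le x+o_*$ on $[0,t_0]$, and Lemma C.4 gives $\|z\|\le C$ on $[t_0,t_2]$. By (C.11) and (D.1),
$$\log\tau\le-\gamma\kappa\Lambda+\gamma x\Lambda+C\varepsilon\Lambda\le-2\varepsilon\Lambda,$$
provided $C_1$ is large. So $\tau$ never reaches $M^{-\varepsilon}$, and $\theta=o_*$ throughout.

**Case 2: $x\ge\kappa+C_1\varepsilon$.** We first find a time in $[1,t_0-\varepsilon\Lambda]$ at which $\|\Delta\|\le(1-\varepsilon)x$. If $x\ge\sqrt\Lambda$, the time $t_0/2$ works, because Lemma C.3 gives $\|\Delta(t_0/2)\|\le C$.

Suppose $x<\sqrt\Lambda$. The argument of Case 1 gives $\tau\le\alpha e^{\sqrt\Lambda+1}$ on $[0,1]$. Hence $\Delta(1)=\hat\theta+o_*$. With $u=\hat\theta/x$, we also have $\Psi_u(1)\ge-\sqrt\Lambda-3$.

After time 1, and as long as $\|\Delta\|\ge(1-\varepsilon)x$, (C.12) shows that $\Delta$ moves by at most $5\varepsilon x+o_*$. So $\dot\Psi_u\ge(1-6\varepsilon)x$. By (C.13), this can last for a time at most
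$$\frac{(\gamma\kappa+2\varepsilon)\Lambda}{(1-6\varepsilon)x}\le(\gamma-4\varepsilon)\Lambda,$$
provided $C_1$ is large. This gives the required time.

From that time until $t_0$, (C.12) keeps $\|\Delta\|\le(1-\varepsilon)x$. Therefore $\tau^2\ge\|\theta\|\ge\varepsilon x$. Using (C.12) again,
$$\|\Delta(t_0)\|\le\max\Big\{4\sup_{[1,t_0]}p,\ xe^{-\varepsilon^2x\Lambda/2}\Big\}=o(1),$$
uniformly in $x\ge1$. Lemma C.4 and (D.1) give $\Delta=o(1)$ on $[t_0,t_2]$.

**Case 3: $|x-\kappa|<C_1\varepsilon$.** We show that $\theta$ stays within $o(1)$ of the segment from $0$ to $\hat\theta$.

As in Case 2, $\theta=o_*$ on $[0,1]$. Then (C.12) gives $\|\Delta\|\le x+o(1)$ up to time $t_0$. By Lemmas C.2 and C.4 and (C.3), all of $\theta,z,\tau,b,W,\lambda$ are bounded on $[0,t_2]$. Below we absorb the $o_*$ terms into $p$, which preserves (D.1).

Use the subscripts $\parallel$ and $\perp$ for the components along and orthogonal to $\hat\theta$. By (C.14), $z_\perp=-\tau b_\perp-W_\perp\tau_H+o_*$. Hence
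$$\tfrac12\tfrac d{dt}\big(\|b_\perp\|^2+\|W_\perp\|_F^2\big)=-\|z_\perp\|^2+O(p).$$
Both $b$ and $W$ start at zero, so (D.1) gives $b_\perp=o(1)$.

Put $\xi=\tau b_\parallel$ and $\chi=W_\parallel\mathbf n$. By (C.3), $\tau^2\le|\xi|+o(1)$. Since $\tau_H=\lambda(\mathbf n+o(1))$, (C.11) and (C.14) give
$$\begin{aligned}
z_\parallel&=x-\xi-\lambda\chi+o(\lambda)+O(p),\\
\dot\xi&=(\tau^2+b_\parallel^2)z_\parallel-\xi\|b_\perp\|^2+o(\lambda)+O(p),\\
\dot\chi&=\lambda z_\parallel+o(\lambda)+O(p).
\end{aligned}$$
The following three bounds hold up to errors $o(\lambda)+O(p)$.

- If $\xi<0$, then $z_\parallel\ge-C\lambda$, and so $-\dot\xi\le C\lambda\xi_-$.
- If $\xi>x$, then $z_\parallel\le\lambda\chi_-$, and so $\dot\xi\le C\lambda\chi_-$.
- If $\chi<0$, then $z_\parallel\ge-(\xi-x)_+$, and so $-\dot\chi\le\lambda(\xi-x)_+$.

Thus $Q=\xi_-+(\xi-x)_++\chi_-$ satisfies $Q(0)=0$ and
$$\dot Q\le C\lambda Q+o(\lambda)+O(p).$$
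For every fixed $R>0$, Lemma C.2 gives $\int_0^{t_1+R}\lambda\le C(1+R)$. By Gronwall's inequality, $Q=o(1)$ on $[0,t_1+R]$.

After time $t_1+R$, Lemma C.4 and (D.1) show that $\theta$ moves by at most $C\int(\|z\|+p)\le Ce^{-cR}+o(1)$. Since $R$ is arbitrary, the distance from $\theta$ to the segment is $o(1)$ throughout.

All the estimates are uniform over the major channels. ∎

## Appendix E. Proofs of the Lower Bounds and of the Corollary

**Proof of Proposition 2.1.** (a) Give the coefficients of degree $\ell$ independent priors of the form in Appendix A, with $b^2=S_\ell/N_\ell$. This prior is supported on the class. When all other coefficients are revealed, the Fisher information for one coefficient is $n/\sigma_0^2$. Summing the van Trees bounds gives the claim. For polynomials, take $S_\ell=N_\ell/r_0$ for $\ell\le\ell_0$.

The same lower bound applies, up to a factor $1-o(1)$, to risk bounds that hold w.h.p. uniformly over the class. To see this, replace $S_\ell$ by $\min\{S_\ell,Rv_\ell\}$ for a large fixed $R$. This changes the lower bound by a factor at least $R/(R+\pi^2)$. The new class is convex and has squared diameter at most $4R\mathcal R$. Projecting an estimator onto it turns a bound that holds w.h.p. into a bound in expectation, at a cost $o(\mathcal R)$.

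(b) Let $F\in\mathbb R^{N_\ell\times n}$ map $y$ to the degree-$\ell$ coefficients of the estimator. By assumption, each diagonal entry of $\sqrt{N_\ell}\,F\Phi_\ell$ has mean at least $1/2$. Taking the trace and using Cauchy–Schwarz gives $N_\ell/2\le(nN_\ell\,\mathbb E\|F\|_F^2)^{1/2}$. On every target, the expected risk is at least the noise contribution $\sigma_0^2\,\mathbb E\|F\|_F^2\ge v_\ell/4$. ∎

**Proof of Corollary 4.2.** We have $M\le(d+1)n^{C_0}$, so $\Lambda=O(\log n)$.

(a) Take $D=r_0$, so that $k=\ell_0+1$ and $A=\{0,\dots,\ell_0\}$. The risk bound is (4.4).

Every degree $\ell>\ell_0$ with $N_\ell\le n$ lies in $B$, so $\tau_\ell\le M^{-1/10}<1/n$. The channel $\ell_0$ is major. If $S_{\ell_0}\ge(1+\delta)v_{\ell_0}$, then Theorem 5.3 and (C.3) give $\tau_{\ell_0}^2\ge\|\theta_{\ell_0}\|\ge\omega_{\ell_0}/2\ge n^{-2}$.

If $r_0$ is bounded, then (4.4) holds for every sequence $D$ that diverges slowly enough. This gives the bound $O_P(1/n)$.

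(b) For every $j\ge1$, $\mathcal R\le\sigma_0^2m_j/n+O(j^{-2s})$, and $m_j\asymp j^{d-1}$. So we may take $D\asymp n^{(d-1)/(2s+d-1)}$. Then $kD\asymp n^{d/(2s+d-1)}$, and (4.2) holds because $s>1/2$.

(c) Write $K=\sum_\ell\mu_\ell N_\ell P_\ell$, with $\sum_\ell\mu_\ell N_\ell\le1$. Then $\mathcal F=\{f:\sum_\ell\|f_\ell\|^2/\mu_\ell\le1\}$. On $\mathcal F$, Cauchy–Schwarz gives $\mathcal R\le\sum_\ell\sqrt{S_\ell v_\ell}\le\sigma_0/\sqrt n$. So $D=n\sup_{\mathcal F}\mathcal R/\sigma_0^2$ satisfies (4.2). By Proposition 2.1(a), the minimax risk over $\mathcal F$ is at least $\sup_{\mathcal F}\mathcal R/(1+\pi^2)$. Now apply (4.4). ∎

## References

[1] Y. Yang. Shallow neural networks learn low-degree spherical polynomials with feature learning by learnable channel attention. arXiv preprint, December 2025.

[2] Y. Yang and P. Li. Gradient descent with projection finds over-parameterized neural networks for learning low-degree polynomials with nearly minimax optimal rate. arXiv:2603.21062.

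[3] Y. Yang and P. Li. Sharp generalization for nonparametric regression in interpolation space by shallow over-parameterized neural networks with channel attention. arXiv:2611.01642.

[4] G. Raskutti, M. Wainwright and B. Yu. Early stopping and non-parametric regression: an optimal data-dependent stopping rule. *JMLR*, 2014.

[5] A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.

[6] Y. Li, H. Zhang and Q. Lin. Kernel interpolation generalizes poorly. arXiv:2303.15809.

[7] K. Karhadkar, A. Sietsema, D. Needell and G. Montúfar. Harmful overfitting in Sobolev spaces. arXiv:2602.00825.

[8] M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

[9] D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 1994.

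[10] J. Chhor, S. Sigalla and A. Tsybakov. Benign overfitting and adaptive nonparametric regression. *Probability Theory and Related Fields*, 2024.

[11] M. Zhou and R. Ge. Implicit regularization leads to benign overfitting for sparse linear regression. *ICML*, 2023.

[12] C. Mallows. Some comments on $C_p$. *Technometrics*, 1973.

[13] A. Saxe, J. McClelland and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.

[14] T. Vaškevičius, V. Kanade and P. Rebeschini. Implicit regularization for optimal sparse recovery. *NeurIPS*, 2019.

[15] J. Li, T. Nguyen, C. Hegde and R. Wong. Implicit regularization for group sparsity. *ICLR*, 2023.

[16] Y. Li and Q. Lin. Improving adaptivity via over-parameterization in sequence models. *NeurIPS*, 2024.

[17] A. Belloni, V. Chernozhukov and L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*, 2011.

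[18] J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

[19] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 2013.

[20] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

[21] R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[22] G. Szegő. *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.
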